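\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emd}[1]{\|#1\|_{\mathrm{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pack}{\operatorname{Pack}}

\begin{document}
\begin{frontmatter}

\title{Measurement Bounds for Uniform Compressive Parameter Estimation\\ in Earth Mover's Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressive parameter estimation can be posed as the recovery of a coefficient vector on a parameter grid, with the error measured by the earth mover's distance (EMD). We study how many linear measurements are needed when one freely designed matrix must serve all signals, with no condition on separation or dynamic range. On a grid of $L$ points in fixed dimension $d$, we show that $O(K\log(L/K))$ measurements and an efficient decoder reduce the error to any fixed fraction of the $K$-median cost of the coefficient magnitudes. Earlier uniform schemes lost a factor $\log L$ in measurements or $\sqrt{\log(L/K)}$ in error. We then prove that this count is nearly optimal. Even for nonnegative coefficients, a constant approximation factor requires $K\log^{1-o(1)}(L/K)$ measurements as $K$ and $L/K$ grow; the previous lower bound was of order $K\log\log(L/K)$. Finally, we consider signed vectors and ask for a constant multiple of their best $K$-sparse EMD error. For $3\le K\le L^{1/(4d)}$ this requires $\Omega(K\log^{3/2}L/\log(K\log L))$ measurements, so the usual compressive sensing budget of $O(K\log L)$ is insufficient when $\log K=o(\sqrt{\log L})$. With a decoder that enumerates supports, $O(K\log^2L)$ measurements suffice.
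\end{abstract}

\begin{keyword}
compressive sensing; parameter estimation; earth mover's distance; $K$-median clustering; lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}

Frequencies, time delays and source locations can be estimated by expanding a signal in a parametric dictionary (PD) whose elements are indexed by a grid of parameter values. The Euclidean distance between coefficient vectors is a poor measure of success here, because it treats a displacement by one grid step like a displacement across the whole grid. Mo and Duarte~\cite{MD} therefore proposed to use the earth mover's distance (EMD), and to replace hard thresholding by $K$-median clustering of the coefficient magnitudes.

Their guarantees concern one clustering step, under conditions on separation and dynamic range. They leave open the basic quantitative question: how many measurements does EMD-optimal estimation need? We study this question for \emph{uniform} schemes, in which the matrix is fixed once and must then work for every signal.

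\subsection{Prior Work}

Standard guarantees for off-the-grid recovery~\cite{CF,TBSR} and for clustering from Fourier sketches~\cite{GBKT} assume separated sources. Sparse recovery under the EMD needs no such assumption. It was introduced for nonnegative vectors on planar grids in~\cite{GIP,IP}. Indyk and Price~\cite{IP} gave two uniform schemes. The first has a constant approximation factor and $O(K\log L\log(L/K))$ rows. The second has $O(K\log(L/K))$ rows and factor $O(\sqrt{\log(L/K)})$. They achieved the smaller row count together with a constant factor only by a randomized scheme that succeeds for each fixed signal, and they noted the lack of a matching lower bound.

Backurs, Indyk, Price, Razenshteyn and Woodruff~\cite{BIPRW} explained why such a bound is difficult. The $K$-sparse probability vectors have doubling dimension only $O(K\log\log L)$ under the EMD. The packing arguments that settle $\ell_1$ recovery~\cite{DIPW} thus give only $\Omega(K\log\log(L/K))$ measurements. They also constructed randomized schemes whose size is nearly this small, with a slowly growing approximation factor and an additive precision term. We know of no stronger lower bound for uniform recovery of nonnegative vectors, and of none above $K\log L$ for signed vectors.

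\subsection{Contribution}

Table~\ref{tab} summarizes the results. First, we give a uniform scheme with $O(K\log(L/K))$ rows and an arbitrarily small constant factor. It accepts complex coefficients and measurement noise. For nonnegative coefficients, the decoder can be nonnegative least squares, which has no tuning parameter.

Second, we prove a nearly matching lower bound. It shows that doubly logarithmic measurement counts are impossible for uniform schemes as soon as $K\ge6$.

Third, we show that cancellation between coefficients of opposite signs has a price. If the error must be comparable to the best $K$-sparse EMD error of a signed vector, the exponent of $\log L$ is at least $3/2$ for every fixed $K\ge3$. We also show that it is at most $2$. We do not close this last gap.

\begin{table}[h]
\centering
\caption{Uniform recovery in fixed dimension. The benchmarks $J_K$ and $\sigma_K$ are defined in Section~\ref{sec:bg}; they coincide for nonnegative vectors.}
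\label{tab}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Coefficients & Error & Measurements & Source\\ \hline
nonnegative & $O(J_K)$ & $O(K\log L\log(L/K))$ & \cite{IP}\\
nonnegative & $O(\sqrt{\log(L/K)}\,J_K)$ & $O(K\log(L/K))$ & \cite{IP}\\
nonnegative & $O(J_K)$ & $\Omega(K\log\log(L/K))$, for $K\ge2$ & \cite{BIPRW}\\ \hline
complex & $\epsilon J_K$ & $O_\epsilon(K\log(L/K))$ & Theorem~\ref{th:up}\\
nonnegative & $O(J_K)$ & $\ge K\log^{1-o(1)}(L/K)$, as $K,L/K\to\infty$ & Theorem~\ref{th:low}\\
signed & $O(\sigma_K)$ & $\Omega\big(\frac{K\log^{3/2}L}{\log(K\log L)}\big)$, for $3\le K\le L^{1/(4d)}$ & Theorem~\ref{th:slow}\\
complex & $O(\sigma_K)$ & $O(K\log^2L)$ & Theorem~\ref{th:sup}\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:bg} defines the model and the two guarantees. Section~\ref{sec:main} states the theorems and explains the ideas behind them. Section~\ref{sec:disc} describes what remains open. The proofs are in the appendices.

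\section{Background}\label{sec:bg}

\subsection{Parametric Dictionaries}

The parameter grid is $\Gamma=\{0,\dots,n-1\}^d$, where $n=2^r$ and $L=n^d$. Distances $|x-x'|$ are Manhattan distances in grid steps, and $\delta_x$ is the canonical vector at $x$. We assume $1\le K\le L/4$ and put
\[
h=\log(L/K)\ge2 .
\]
Logarithms have base two. Constants $C,c_0>0$ are absolute and constants $C_d,c_d>0$ depend only on $d$. Their values may change between occurrences.

A signal $\Psi c$ in a PD $\Psi$ is observed through a matrix $\Phi$, which gives $y=Ac$ with $A=\Phi\Psi$. We take $A$ to be a real $M\times L$ matrix; for real $c$, a complex measurement counts as two real ones. Our lower bounds hold for every $A$, and hence for every PD and every linear observation model. Our upper bounds design $A$. They can be implemented with $\Phi=A\Psi^+$ when $\Psi$ has full column rank, and Section~\ref{sec:up} treats off-grid frequencies.

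\subsection{Earth Mover's Distance}

Call $g:\Gamma\to\mathbb C$ \emph{admissible} if $|g(x)-g(x')|\le|x-x'|$ and $|g(x)|\le dn$ for all $x,x'$. Write $\langle g,z\rangle=\sum_xg(x)z_x$ and define
\[
\emd z=\max\{|\langle g,z\rangle| : g\text{ admissible}\}.
\]
For nonnegative $c,c'$ of equal mass, $\emd{c-c'}$ is the usual EMD, by Kantorovich duality. Unmatched mass costs $dn$ per unit, as in~\cite{IP}. For real $z$ it suffices to use real $g$. The real unit ball is the convex hull of the vectors $\pm\delta_x/(dn)$ and $\pm(\delta_x-\delta_{x'})$ with $|x-x'|=1$.

\subsection{$K$-Median Clustering}

There are two natural benchmarks for the error:
\[
J_K(c)=\min_{1\le|S|\le K}\sum_x|c_x|\dist(x,S),\qquad
\sigma_K(c)=\min_{u\ K\text{-sparse}}\emd{c-u}.
\]
The first is the $K$-median cost of the magnitudes, which is the objective used in~\cite{MD}. Moving each coefficient to its nearest center shows that $\sigma_K(c)\le J_K(c)$. If $c\ge0$ and $u$ is supported on $S$, the admissible function $\dist(\cdot,S)$ gives
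\begin{equation}\label{eq:loc}
\sum_xc_x\dist(x,S)\le\emd{c-u}.
\end{equation}
So for $c\ge0$ the two benchmarks agree, and the EMD bounds the amplitude-weighted parameter error. For signed vectors, $\sigma_K$ can be much smaller than $J_K$, because nearby coefficients can cancel far from every center.

A \emph{scheme} consists of a matrix $A$ and an arbitrary map $\mathcal D$ from measurements to coefficient vectors. We consider the guarantees
\begin{align}
\emd{c-\mathcal D(Ac)}&\le\gamma\,J_K(c),\label{eq:GJ}\\
\emd{c-\mathcal D(Ac)}&\le\gamma\,\sigma_K(c).\label{eq:GS}
\end{align}
As in~\cite{IP}, the output $\hat c$ need not be sparse. Its best $K$-sparse approximation $u$ satisfies
\begin{equation}\label{eq:post}
\emd{c-u}\le\sigma_K(c)+2\emd{c-\hat c}.
\end{equation}

The error in~\cite{MD} compares $|c|$ with $|\hat c|$. We keep the signs in the error, since otherwise uniform compression of signed vectors is not useful. Indeed, if $M<n$, some nonzero $z\in\ker A$ is supported on $M+1$ consecutive points. The decoder must return $0$ for it, while $\emd{\,|z|\,}\ge n\|z\|_1$ and $J_K(z)\le M\|z\|_1$. This would force $\gamma M\ge n$.

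\section{Measurement Bounds for Parameter Estimation}\label{sec:main}

\subsection{Estimation at the $K$-Median Cost}\label{sec:up}

The dyadic subcubes of $\Gamma$ form a $2^d$-ary tree. A \emph{rooted tree} is a set of cubes that is closed under taking parents. As in~\cite{IP}, we use the pyramid transform
\[
(Pc)_Q=\operatorname{side}(Q)\sum_{x\in Q}c_x .
\]
The measurement matrix is $A=GP$, where $G$ has independent $N(0,1/M)$ entries. Algorithm~\ref{alg} is model-based iterative hard thresholding~\cite{BCDH}, followed by an inversion of $P$. Its projection step takes polynomial time by dynamic programming~\cite{CT}, and its last step is a convex program. The tree size $s$ is given in (\ref{eq:s}).

\begin{algorithm}[h]
\caption{Pyramid decoder}\label{alg}
\begin{algorithmic}[1]
\REQUIRE measurements $y$, matrix $G$, tree size $s$, number of iterations $t$
\STATE $v^0=0$
\FOR{$i=0,\dots,t-1$}
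\STATE $p=v^i+G^T(y-Gv^i)$
\STATE $v^{i+1}=$ a nearest vector to $p$ in $\ell_2$ that is supported on a rooted tree of at most $2s$ cubes
\ENDFOR
\RETURN a minimizer $\hat c$ of $\|P\hat c-v^t\|_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
Let $0<\epsilon\le1$. There is $M\le C_d\,\epsilon^{-d}K\log(L/K)$ such that, with probability at least $1-e^{-c_0M}$, the matrix $A=GP$ has both of the following properties.
\begin{enumerate}
\item[(a)] For every $c\in\mathbb C^\Gamma$ and $y=Ac+e$, Algorithm~\ref{alg} returns $\hat c$ with
\[
\emd{c-\hat c}\le\epsilon J_K(c)+C_d\sqrt M\,\big(\|e\|_2+2^{-t}\|y\|_2\big).
\]
\item[(b)] For every $c\ge0$ and $y=Ac+e$, every minimizer $\hat c$ of $\|A\hat c-y\|_2$ over nonnegative vectors satisfies
\[
\emd{c-\hat c}\le\epsilon J_K(c)+C_d\sqrt M\,\|e\|_2 .
\]
\end{enumerate}
\end{theorem}

The proof is in \ref{app:up}. Without noise, any limit point of the outputs as $t\to\infty$ satisfies (\ref{eq:GJ}) with $\gamma=\epsilon$. For $c\ge0$, (\ref{eq:loc}) and (\ref{eq:post}) show that nonnegative least squares followed by exact $K$-median clustering finds centers of cost at most $(1+2\epsilon)J_K(c)$. In one dimension, exact clustering takes polynomial time~\cite{GL}.

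The pyramid and the tree model come from~\cite{IP}. The new step is to sort the cubes by the entries of $P|c|$. Every initial segment of this order is a rooted tree. Thus the tail, and not only the head, is controlled by a union bound over trees, and this removes the factor $\sqrt{\log(L/K)}$.

The theorem also applies to off-grid frequency estimation. Let $\mu$ be a complex measure on $\mathbb R/\mathbb Z$, with samples $\int e^{2\pi ik\theta}d\mu(\theta)$ for $|k|<n$. Take a Jackson kernel $F$ of degree less than $n$, so that $\int F=1$ and $0\le F(\theta)\le Cn(1+n|\theta|)^{-4}$. The vector $c_x=n^{-1}\int F(x/n-\theta)\,d\mu(\theta)$ is linear in the samples. It is obtained from $\mu$ by moving each unit of mass $O(1)$ grid steps on average. The proof of Theorem~\ref{th:up} is unchanged for the cyclic distance. Hence $O(\epsilon^{-1}K\log(n/K))$ linear measurements of the samples determine $\mu$ within EMD $\epsilon J_K(\mu)+C\|\mu\|_{\mathrm{TV}}$, in grid steps, however close the frequencies are.

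\subsection{A Nearly Matching Lower Bound}

\begin{theorem}\label{th:low}
Let $q\ge1$ be an integer, $K\ge3\cdot2^q$ and $\gamma\ge1$. If a scheme satisfies (\ref{eq:GJ}) for every $c\ge0$, then
\[
M\ge c_d\,\frac{K\,h^{q/(q+1)}}{16^q\log(\gamma h)},\qquad h=\log(L/K).
\]
\end{theorem}

For $K\ge6$, the choice $q=1$ gives order $K\sqrt h/\log(\gamma h)$. Taking $q=\min\{\lfloor\log(K/3)\rfloor,\lceil\sqrt{\log h}\,\rceil\}$ gives
\[
M\ge K\,h^{1-o(1)}\qquad\text{as }K,h\to\infty,
\]
provided that $\log\gamma\le h^{o(1)}$. So neither the linear dependence on $K$ nor the exponent of the logarithm in Theorem~\ref{th:up} can be improved in general, even if a polylogarithmic approximation factor is allowed.

The obstacle in the proof is that the set of inexpensive perturbations depends on where the sources are. There is no single norm in which to pack signals. We proceed in two passes. The first descends through nested ranges of scales, each of which adds less entropy to the measurements than the one before. In the last range there is a sparse vector whose measurements can be imitated at coarser scales. The second pass repeatedly subtracts two such vectors, at different locations, whose imitations nearly agree. Each subtraction doubles the support and moves the imitation to coarser scales, until none is needed. This repeated pigeonholing resembles the proof of Hilbert's cube lemma. The details are in \ref{app:low}.

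\subsection{Effect of Cancellation}

\begin{theorem}\label{th:slow}
Let $3\le K\le n^{1/4}$ and $\gamma\ge1$. If a scheme satisfies (\ref{eq:GS}) for every $c\in\mathbb R^\Gamma$, then
\[
M\log(1+M)\ge c_0\,\gamma^{-2}K(\log n)^{3/2}.
\]
\end{theorem}

It follows that $M\ge c_0\gamma^{-2}K(\log n)^{3/2}/\log(K\log n)$. For fixed $\gamma$ and $\log K=o(\sqrt{\log n})$, this exceeds every constant multiple of $K\log L$. Together with Theorem~\ref{th:up}, it separates signed from nonnegative EMD recovery, already on a line with three sources.

The proof, in \ref{app:slow}, views the measurements of normalized dipoles on nested intervals as a bounded martingale. We split its values into a point of a small net and a short Euclidean remainder. At a typical scale, the first part hardly changes because it has little entropy. The second part hardly changes because its increments are orthogonal. The increments at that scale are then too few to distinguish all locations.

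\begin{theorem}\label{th:sup}
There is a scheme with $M\le C_dK\log^2L$ and $K$-sparse output that satisfies (\ref{eq:GS}) with $\gamma=C_d$ for every $c\in\mathbb C^\Gamma$. Its decoder solves one convex program for each support of size $K$.
\end{theorem}

The proof is in \ref{app:sup}. It rests on a Whitney-type extension that uses only $O(K)$ bumps in total over all scales.

\section{Discussion and Conclusions}\label{sec:disc}

Uniform estimation at the $K$-median cost needs no separation or dynamic range condition, and its measurement count is $K\log(L/K)$ up to a factor $\log^{o(1)}(L/K)$ as $K$ and $L/K$ grow. The results also support the choice in~\cite{MD} of clustering magnitudes. Their $K$-median cost is attainable with the usual compressive sensing budget, while the best sparse EMD error of a signed vector is not.

Several questions remain. Theorem~\ref{th:low} does not determine the exponent of the logarithm for fixed $K$. For signed vectors we leave a gap between the exponents $3/2$ and $2$, and the decoder of Theorem~\ref{th:sup} is efficient only for fixed $K$. Finally, our matrices are random and are designed for the task. We make no claim for plain subsampling of the signal.

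\appendix

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

Put
\begin{equation}\label{eq:s}
\eta=\frac{\epsilon}{508d},\qquad s=\lceil K(5/\eta)^d(3+h)\rceil,
\end{equation}
and let $M$ be a sufficiently large multiple of $s$, depending only on $d$.

There are at most $2^{2^dm}$ rooted trees with $m$ cubes, since it suffices to list the children of each cube in breadth-first order. For a fixed set $T$ of $m$ columns, the extreme singular values of $G_T$ lie within $\sqrt{m/M}+\xi$ of $1$, with probability at least $1-2e^{-M\xi^2/2}$~\cite{DS}. Use $\xi=1/20$ for $m\le6s$ and $\xi=\sqrt{m/s}$ for $m\ge s$. A union bound shows that, with probability at least $1-e^{-c_0M}$, every rooted tree $T$ satisfies
\begin{equation}\label{eq:rip}
\|G_T^TG_T-I\|\le\tfrac14\ \text{ if }|T|\le6s,\qquad
\|G_T\|\le3\sqrt{|T|/s}\ \text{ if }|T|\ge s .
\end{equation}
We assume (\ref{eq:rip}) from now on.

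For an admissible $g$, write $g(x)$ as a telescoping sum over the lowest corners of the cubes that contain $x$. The term of a cube $Q$ has magnitude at most $d\operatorname{side}(Q)$, also for the root. Therefore
\begin{equation}\label{eq:pyr}
\emd z\le d\,\|Pz\|_1 .
\end{equation}

\begin{lemma}\label{lem:tail}
Suppose that $|z|\le w$ entrywise, and put $\tau=2\eta J_K(w)$. There is a rooted tree $U$ of at most $2s$ cubes such that
\[
\|(Pz)_{U^c}\|_1\le\tau,\qquad \|G(Pz)_{U^c}\|_2\le9\tau/\sqrt s .
\]
\end{lemma}

\begin{proof}
Let $u=Pw$, so that $|Pz|\le u$. We start as in \cite[Lemma~4.1]{IP}. Let $S$ attain $J_K(w)$, and keep the cubes with $\dist(Q,S)\le\operatorname{side}(Q)/\eta$. At most $K'=K(5/\eta)^d$ cubes are kept on each level. The levels with fewer than $K'$ cubes contain at most $2K'$ cubes together, and there are at most $1+h$ other levels. So at most $s$ cubes are kept. The discarded cubes that contain $x$ have sides summing to at most $2\eta\dist(x,S)$. Hence the discarded entries of $u$ sum to at most $\tau$.

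Now sort all cubes by decreasing $u_Q$, putting larger cubes first in ties. A parent precedes its children, so every initial segment is a rooted tree. Let $U_i$ consist of the first $2^is$ cubes, or of all cubes if there are fewer. Then $\|u_{U_0^c}\|_1\le\tau$. Take $U=U_1$, which gives the first bound.

For $i\ge1$, each entry of $u$ on $U_{i+1}\setminus U_i$ is at most $\|u_{U_i\setminus U_{i-1}}\|_1/(2^{i-1}s)$. Applying (\ref{eq:rip}) to $U_{i+1}$ gives
\[
\|G(Pz)_{U_{i+1}\setminus U_i}\|_2
\le3\sqrt{2^{i+1}}\,\sqrt{2^is}\;\frac{\|u_{U_i\setminus U_{i-1}}\|_1}{2^{i-1}s}
\le\frac9{\sqrt s}\,\|u_{U_i\setminus U_{i-1}}\|_1 .
\]
Summing over $i\ge1$ gives the second bound.
\end{proof}

\emph{Part (a).} Apply the lemma with $z=c$ and $w=|c|$, and let $b=(Pc)_U$. Then $y=Gb+e'$ with $\|e'\|_2\le\|e\|_2+9\tau/\sqrt s$. In iteration $i$, let $T$ be the union of the trees that support $b$, $v^i$ and $v^{i+1}$. It has at most $6s$ cubes. The projection step gives $\|p_T-v^{i+1}\|_2\le\|p_T-b\|_2$, and
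\[
p_T-b=(I-G_T^TG_T)(v^i-b)+G_T^Te' .
\]
Thus $\|v^{i+1}-b\|_2\le\frac12\|v^i-b\|_2+\sqrt5\,\|e'\|_2$. By (\ref{eq:rip}), $\|b\|_2\le2(\|y\|_2+\|e'\|_2)$, so
\[
\|v^t-b\|_2\le2^{1-t}\|y\|_2+7\|e'\|_2 .
\]
The vector $v^t-b$ has at most $4s$ nonzero entries. Therefore
\[
\|v^t-Pc\|_1\le127\tau+14\sqrt s\,\big(\|e\|_2+2^{-t}\|y\|_2\big).
\]
By (\ref{eq:pyr}) and the choice of $\hat c$, we have $\emd{c-\hat c}\le2d\|v^t-Pc\|_1$. Since $254d\tau=\epsilon J_K(c)$, part (a) follows.

\emph{Part (b).} Apply the lemma with $z=c-\hat c$ and $w=c+\hat c$. Here $\|Az\|_2\le2\|e\|_2$. Testing $z$ against $\dist(\cdot,S)$, for an optimal center set $S$ of $c$, gives $J_K(w)\le2J_K(c)+\emd z$. By (\ref{eq:rip}),
\[
\|Pz\|_1\le\tau+\sqrt{2s}\,\tfrac{2}{\sqrt3}\big(\|Az\|_2+9\tau/\sqrt s\big)\le16\tau+4\sqrt s\,\|e\|_2 .
\]
Hence $\emd z\le32d\eta\,(2J_K(c)+\emd z)+4d\sqrt s\,\|e\|_2$. Since $32d\eta\le\epsilon/15$, rearranging proves (b). \qed

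\section{Proof of Theorem~\ref{th:low}}\label{app:low}

\paragraph{Step 1: a null space condition}
As in~\cite{CDD}, we pass to the kernel. If $z$ is real and $Az=0$, the positive and negative parts of $z$ have the same measurements. Applying (\ref{eq:GJ}) to both gives
\begin{equation}\label{eq:nsp}
\emd z\le\gamma\sum_x|z_x|\dist(x,S)\qquad\text{whenever }1\le|S|\le K .
\end{equation}
In particular, no nonzero $K$-sparse vector lies in $\ker A$, so $M\ge K$. Define
\[
\mathcal C_S=\Big\{Av:\ v\in\mathbb R^\Gamma,\ \emd v\le1,\ \sum_x|v_x|\dist(x,S)\le2\Big\}.
\]
This set is symmetric and convex, and it grows with $S$. If $u$ is supported on $S$ and $|S|\le K$, then (\ref{eq:nsp}) applied to $z=u-\alpha v$ shows that
\begin{equation}\label{eq:nocollapse}
Au\in\alpha\,\mathcal C_S\quad\Longrightarrow\quad\emd u\le(2\gamma+1)\alpha .
\end{equation}
We will construct a violation of (\ref{eq:nocollapse}) when $M$ is small.

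\paragraph{Step 2: parameters}
Let $D=\lfloor h/d\rfloor-1$ and $k=\lfloor K/(3\cdot2^q)\rfloor\ge1$. Let $T\ge2$ be the largest integer with
\[
64q^22^qT^{q+1}\le D .
\]
If there is none, then $h\le C_d16^q$ and the theorem follows from $M\ge K$. Otherwise put
\[
Z=8T^q,\qquad\epsilon=\frac{1}{64\gamma(2Z)^{q+1}},\qquad\nu=M\log(3/\epsilon).
\]
It suffices to prove that $\nu>kT^q/8$. Indeed, the maximality of $T$ gives $T^q\ge D^{q/(q+1)}/(64q^24^q)$. Also $D\ge h/(2d)$, $k\ge K/(6\cdot2^q)$, $\log(3/\epsilon)\le Cq\log(\gamma h)$ and $q^38^q\le C16^q$. So suppose, for a contradiction, that
\begin{equation}\label{eq:small}
\nu\le kT^q/8 .
\end{equation}

\paragraph{Step 3: configurations}
Partition $\Gamma$ into cubes of side $2^{D+1}$. There are at least $K$ of them. In $k$ of these cubes, take the segment of $2^D$ points that starts at the lowest corner and runs along the first axis. Distinct segments are more than $2^D$ apart.

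For a real vector $u_b$ of total mass zero on segment $b$, let $F(u_b)$ be the sum of the absolute values of its partial sums. This is its transport cost along the segment. It is additive over vectors of mass zero that are supported in disjoint intervals. By summation by parts, $F(u_b)=\langle g_b,u_b\rangle$ for a $1$-Lipschitz function $g_b$ on the segment with values in $[0,2^D]$. These functions are jointly $1$-Lipschitz and extend to an admissible function on $\Gamma$. Therefore
\begin{equation}\label{eq:flow}
\Big\|\sum_bu_b\Big\|_{\mathrm E}\ge\sum_bF(u_b).
\end{equation}

A \emph{configuration} $a=(a_1,\dots,a_k)$ has one point in each segment. A dyadic interval $I$ has depth $\ell$ if it has $|I|=2^{D-\ell}$ points. A \emph{cell} of depth $\ell$ is a product of $k$ such intervals, one from each segment. Let $B(a,\ell)$ be the convex hull of the vectors
\[
A(\delta_x-\delta_{x'})/|I|,\qquad x,x'\in I,
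\]
where $I$ ranges over the dyadic intervals of depth at most $\ell$ that contain some $a_b$. This set is symmetric and increases with $\ell$. It depends only on the cell of depth $\ell$ that contains $a$, so we also write $B(N,\ell)$ for a cell $N$ of depth at least $\ell$. Checking the generators shows that
\begin{equation}\label{eq:BC}
B(a,D)\subset\mathcal C_S\qquad\text{if }a_1,\dots,a_k\in S .
\end{equation}

\paragraph{Step 4: descending through the scales}
For a symmetric convex set $Y$, let $\Pack(X,Y)$ be the largest size of a subset of $X$ in which no two distinct points differ by an element of $Y$. Then $X$ is covered by $\Pack(X,Y)$ translates of $Y$.

\begin{lemma}\label{lem:split}
Fix $a$ and write $B(j)=B(a,j)$. If $\ell\le j_0\le\dots\le j_T\le D$, $\alpha>0$ and $R\ge0$, then
\[
\prod_{t=1}^T\Pack\big(B(j_t),\,T\alpha B(D)+T(R+2)B(j_{t-1})\big)
\le\Pack\big(B(j_T),\,\alpha B(D)+RB(\ell)\big).
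\]
\end{lemma}

\begin{proof}
Choose a largest packing $X_t$ for each factor. The averages $T^{-1}\sum_tx_t$, with $x_t\in X_t$, lie in $B(j_T)$. Suppose that the averages of two different tuples differ by an element of $\alpha B(D)+RB(\ell)$. Let $t$ be the last index with $x_t\ne x_t'$. All earlier entries lie in $B(j_{t-1})$, so
\[
x_t-x_t'\in T\alpha B(D)+TR\,B(\ell)+2T\,B(j_{t-1}).
\]
Since $B(\ell)\subset B(j_{t-1})$, this contradicts the choice of $X_t$.
\end{proof}

For $0\le i\le q$, define
\[
w_i=32q^2T(2T)^{q-i},\qquad R_0=0,\qquad R_{i+1}=T(R_i+2).
\]
Then $2w_0\le D$ and $R_i\le4T^i$. For every configuration $a$ we construct depths $0=\ell_0<\dots<\ell_q$ such that
\begin{equation}\label{eq:pack}
\Pack\big(B(a,\ell_i+2w_i),\,Y_i(a)\big)\le2^{\nu/T^i},\qquad
Y_i(a)=T^i\epsilon\,B(a,D)+R_i\,B(a,\ell_i).
\end{equation}
For $i=0$, this is the volume bound $(1+2/\epsilon)^M\le2^\nu$ in the span of $B(a,D)$. Given $\ell_i$ with $i<q$, apply Lemma~\ref{lem:split} with $\ell=\ell_i$ and $j_t=\ell_i+w_i+2tw_{i+1}$, so that $j_T=\ell_i+2w_i$. Some factor, say the $t$-th, is at most $2^{\nu/T^{i+1}}$. Set $\ell_{i+1}=j_{t-1}$. This proves (\ref{eq:pack}), and it gives
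\[
\ell_{i+1}\ge\ell_i+w_i,\qquad\ell_{i+1}+2w_{i+1}\le\ell_i+2w_i .
\]

At most $T^q$ sequences of depths can occur. Fix one that is shared by a set $\mathcal A$ containing at least a fraction $T^{-q}$ of all configurations. Put $\ell_{q+1}=\ell_q+w_q$.

\paragraph{Step 5: ascending through the scales}
Let $\theta=1/(8q)$ and $\rho_i=2^{-i}T^{-q}$. Define
\[
\alpha_q=2T^q\epsilon,\quad\beta_q=2R_q,\qquad
\alpha_{i-1}=2\alpha_i+2\beta_iT^{i-1}\epsilon,\quad\beta_{i-1}=2\beta_iR_{i-1}.
\]

\begin{lemma}\label{lem:up}
Let $0\le i\le q$, and let $N$ be a cell of depth $\ell_{i+1}$ in which $\mathcal A$ has relative density at least $\rho_i$. There are a vector $u=\sum_bu_b$ and a set $S$ containing its support such that:
\begin{enumerate}
\item[(i)] each $u_b$ has mass zero and is supported in the $b$-th interval of $N$;
\item[(ii)] $F(u_b)\ge1/(2k)$ for at least $(\frac14-(q-i)\theta)k$ indices $b$;
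\item[(iii)] $|S|\le(3\cdot2^{q-i}-1)k$;
\item[(iv)] $Au\in\alpha_i\mathcal C_S+\beta_iB(N,\ell_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $i$.

For $i=q$, choose $a\in\mathcal A\cap N$. In the $b$-th interval $I_b$ of $N$, let $a_b'$ be the point at distance $|I_b|/2$ from $a_b$. Put $v_b=(\delta_{a_b'}-\delta_{a_b})/(k|I_b|)$, so that $F(v_b)=1/(2k)$. For each $X\subset\{1,\dots,k\}$, the vector $A\sum_{b\in X}v_b$ lies in $B(a,\ell_q+2w_q)$. By (\ref{eq:small}) and (\ref{eq:pack}), one translate of $Y_q(a)$ contains these vectors for at least $2^{7k/8}$ sets $X$. A Hamming ball of radius $k/4$ has at most $2^{0.82k}$ elements, so two of these sets differ in more than $k/4$ places. Let $u$ be the difference of the two sums, and let $S$ consist of all $a_b$ and $a_b'$. Then (i)--(iii) hold and $Au\in2Y_q(a)$, which gives (iv) by (\ref{eq:BC}).

Now assume the statement for some $i\ge1$. Let $N$ be a cell of depth $\ell_i$ in which $\mathcal A$ has density at least $\rho_{i-1}=2\rho_i$. Call a subcell of depth $\ell_{i+1}$ \emph{good} if $\mathcal A$ has density at least $\rho_i$ in it. At least a fraction $\rho_i$ of the subcells are good.

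The subcells are words of length $k$ over an alphabet of size at least $2^{w_i}$. The fraction that agree with a given word in more than $\theta k$ places is at most $2^{k-\theta kw_i}$. We can therefore greedily select at least $\rho_i2^{\theta kw_i-k}$ good subcells, any two of which agree in at most $\theta k$ places. Since $\theta w_i\ge4qT^{q-i+1}$, the logarithm of this number is at least
\[
4qkT^{q-i+1}-k-q-q\log T>kT^{q-i+1}/8\ge\nu/T^{i-1}.
\]

By induction, each selected subcell supplies a pair $(u,S)$ and a vector $p\in\beta_iB(N,\ell_i)$ with $Au-p\in\alpha_i\mathcal C_S$. Fix $a\in\mathcal A\cap N$. We have $B(N,\ell_i)\subset B(a,\ell_{i-1}+2w_{i-1})$. By (\ref{eq:pack}) and the count above, two selected subcells have data $(u,S,p)$ and $(u',S',p')$ with
\[
p-p'\in2\beta_iY_{i-1}(a).
\]
Take the vector $u-u'$ and the set $S\cup S'\cup\{a_1,\dots,a_k\}$. Properties (i) and (iii) are immediate, and (iv) follows from (\ref{eq:BC}) and the recursions. For all but at most $\theta k$ indices $b$, the vectors $u_b$ and $u_b'$ lie in disjoint intervals, so that $F(u_b-u_b')\ge F(u_b)$. This gives (ii).
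\end{proof}

Some cell of depth $\ell_1$ has density at least $\rho_0=T^{-q}$. Apply Lemma~\ref{lem:up} to it. Then $|S|\le K$, and (ii) and (\ref{eq:flow}) give $\emd u\ge1/16$. Since $R_0=0$, we have $\beta_0=0$, and so $Au\in\alpha_0\mathcal C_S$.

It remains to bound $\alpha_0$. From $2R_i\le Z$ we get $\beta_i\le Z^q$ for $i\ge1$. Hence $\alpha_q\le Z\epsilon$ and $\alpha_{i-1}\le2\alpha_i+Z^{q+1}\epsilon$, which gives $\alpha_0\le(2Z)^{q+1}\epsilon=1/(64\gamma)$. Now (\ref{eq:nocollapse}) gives $\emd u\le3/64<1/16$. This contradiction disproves (\ref{eq:small}). \qed

\section{Proof of Theorem~\ref{th:slow}}\label{app:slow}

Exact recovery of $K$-sparse vectors forces $M\ge K$, so we may assume that $n$ exceeds a large absolute constant. Give the range $X$ of $A$ the quotient norm
\[
\|y\|_X=\min\{\emd v:Av=y\}.
\]
Let $u,u'$ be $K$-sparse and let $Av=A(u-u')$. The signal $u'+v$ has the same measurements as $u$, so it is decoded as $u$. Thus $\emd{u'+v-u}\le\gamma\emd v$, and
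\begin{equation}\label{eq:bilip}
\emd{u-u'}\le2\gamma\,\|A(u-u')\|_X .
\end{equation}

\paragraph{Step 1: a Euclidean structure}
We use two classical facts. By the theorems of Figiel--Tomczak-Jaegermann and Pisier~\cite{FT,Pi}, a real normed space $X$ of dimension at most $M$ has a Euclidean norm $|\cdot|$ whose standard Gaussian vector $\xi$ satisfies
\begin{equation}\label{eq:MM}
ww^*\le CM\log(1+M),\qquad\text{where }w=\E\sup_{y\in B_X}\langle\xi,y\rangle,\quad w^*=\E\|\xi\|_X .
\end{equation}
Here $B_X$ and $B_2$ denote the two unit balls. Let $\mathcal N(U,V)$ be the least number of translates of $V$, centered in $U$, that cover $U$. The Sudakov and dual Sudakov inequalities~\cite{Pi,PT} state that, for all $t>0$,
\begin{equation}\label{eq:sud}
\ln\mathcal N(B_X,tB_2)\le C(w/t)^2,\qquad\ln\mathcal N(B_2,tB_X)\le C(w^*/t)^2 .
\end{equation}

Put $D=r-1$ and $\eta=1/(240\gamma)$. By (\ref{eq:sud}), for $t=Cw/(\eta\sqrt D)$ there is a set $\Lambda\subset B_X$ with $\ln|\Lambda|\le\eta^2D$ that is within Euclidean distance $t$ of every point of $B_X$.

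\paragraph{Step 2: a scale with small increments}
Consider the grid points $0,\dots,2^D$ on the first axis. For a dyadic interval $I=[x_0,x_1]$ of length $|I|=2^{D-\ell}$, where $0\le\ell\le D$ is its depth, let
\[
\phi_I=A(\delta_{x_1}-\delta_{x_0})/|I|\in B_X .
\]
If $\ell<D$, let $x_{1/2}$ be its midpoint, let $I^+$ be its right half, and put $u_I=(\delta_{x_0}-2\delta_{x_{1/2}}+\delta_{x_1})/|I|$. Then $\phi_I$ is the average of $\phi$ over the two halves of $I$, and $Au_I=\phi_{I^+}-\phi_I$. Testing against a signed tent of slope one on each interval shows that, for distinct intervals of one depth and real $\alpha_I$,
\begin{equation}\label{eq:l1}
\Big\|\sum_I\alpha_Iu_I\Big\|_{\mathrm E}\ge\sum_I|\alpha_I| .
\end{equation}

Let $I_0\supset\dots\supset I_D$ be a uniformly random chain of dyadic intervals. Write $\phi_{I_D}=\lambda+\rho$, where $\lambda\in\Lambda$ is a function of $I_D$ and $|\rho|\le t$. Conditioning on $I$ will mean that the chain contains $I$. Since $\phi_I=\E[\phi_{I_D}\mid I]$, we have $Au_I=b_I+f_I$, where
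\[
b_I=\E[\lambda\mid I^+]-\E[\lambda\mid I],\qquad f_I=\E[\rho\mid I^+]-\E[\rho\mid I].
\]
Replacing $I^+$ by the left half changes only the signs of these vectors. Orthogonality of martingale increments gives
\[
\sum_{\ell<D}\E|f_{I_\ell}|^2\le t^2 .
\]
Let $\pi_I$ be the conditional law of $\lambda$ given $I$. Since $\Lambda\subset B_X$, we have $\|b_{I_\ell}\|_X\le\|\pi_{I_{\ell+1}}-\pi_{I_\ell}\|_1$. Pinsker's inequality and the chain rule for entropy, in nats, give
\[
\sum_{\ell<D}\E\|b_{I_\ell}\|_X^2
\le2\sum_{\ell<D}\E\,\mathrm{KL}(\pi_{I_{\ell+1}}\,\|\,\pi_{I_\ell})
\le2\ln|\Lambda|\le2\eta^2D .
\]
At least $D/3$ depths lie in $[D/2,D-1]$. Divide each of the two sums by its upper bound and add them. It follows that one such depth $\ell$ satisfies both
\begin{equation}\label{eq:level}
\E\|b_{I_\ell}\|_X^2\le12\eta^2\qquad\text{and}\qquad\E|f_{I_\ell}|^2\le6t^2/D .
\end{equation}

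\paragraph{Step 3: collisions of measurements}
Let $k=\lfloor K/3\rfloor$. Choose $k$ independent uniform intervals $H_1,\dots,H_k$ of depth $\ell$ and independent random signs $\varepsilon_i$. The vector
\[
U=\frac1k\sum_{i=1}^k\varepsilon_iu_{H_i}
\]
is $K$-sparse. Write $AU=b+f$ according to the splitting above. By (\ref{eq:level}), $\E\|b\|_X\le\sqrt{12}\,\eta$ and $\E|f|^2\le6t^2/(kD)$. By Markov's inequality, with probability at least $1/2$,
\[
\|b\|_X\le14\eta\qquad\text{and}\qquad|f|\le5t/\sqrt{kD}.
\]
By (\ref{eq:sud}), the Euclidean ball of this radius is covered by at most $e^H$ translates of $\eta B_X$, where
\begin{equation}\label{eq:H}
H=\frac{C(ww^*)^2}{\eta^4kD^2}.
\end{equation}
Let $U'$ be an independent copy of $U$. By the Cauchy--Schwarz inequality, with probability at least $e^{-H}/4$ both copies satisfy the two bounds and have their vectors $f$ in the same translate. Then $\|A(U-U')\|_X\le30\eta$, so (\ref{eq:bilip}) yields
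\begin{equation}\label{eq:coll}
\Pr\{\emd{U-U'}\le1/4\}\ge e^{-H}/4 .
\end{equation}

\paragraph{Step 4: collisions of signals}
Reveal the intervals of $U'$, and then those of $U$ one at a time. Each $H_i$ repeats a previously revealed interval with conditional probability at most $2k2^{-\ell}\le n^{-1/4}$. If there are $m$ such repeats, then at least $k-2m$ intervals occur exactly once in the combined list. By (\ref{eq:l1}), $\emd{U-U'}\ge1-2m/k$. So the event in (\ref{eq:coll}) requires $m\ge3k/8$, which has probability at most $2^kn^{-3k/32}$.

Comparing with (\ref{eq:coll}) gives $H\ge c_0kD$ for large $n$. By (\ref{eq:H}), $ww^*\ge c_0\eta^2kD^{3/2}$, and (\ref{eq:MM}) completes the proof. \qed

\section{Proof of Theorem~\ref{th:sup}}\label{app:sup}

For $0\le j\le r$, the \emph{vertices of level $j$} are the points $v\in2^j\mathbb Z^d\cap[0,n]^d$. Define
\[
\psi_{j,v}(x)=2^j\prod_{i=1}^d\big(1-2^{-j}|x_i-v_i|\big)_+,\qquad(Wz)_{j,v}=\langle\psi_{j,v},z\rangle .
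\]

\begin{lemma}\label{lem:ext}
Let $S\subset\Gamma$ be nonempty and let $f$ be real and admissible. There is $g=\sum\beta_{j,v}\psi_{j,v}$ such that $g=f$ on $S$, the function $g/(15d)$ is admissible, and $\|\beta\|_2\le C_d\sqrt{|S|}$.
\end{lemma}

\begin{proof}
In this proof, distances between points are in the maximum norm. Order $S$ as $s_1,s_2,\dots$ by farthest-point traversal~\cite{Go}. Let $R_i$ be the distance from $s_i$ to the earlier points, with $R_1=\infty$. The sets $S_j=\{s_i:R_i\ge2^j\}$ are initial segments and decrease with $j$. Every point of $S$ is within $2^j$ of $S_j$. Also $S_0=S$ and $S_r=\{s_1\}$.

Call a vertex $v$ of level $j$ \emph{near} if it is within $2^{j+1}$ of $S$, and let $\pi_j(v)$ be a closest point of $S_j$ to $v$. Put $g_r\equiv f(s_1)$. For $j<r$, let $g_j$ be the piecewise multilinear function whose values at the vertices of level $j$ are
\[
g_j(v)=\begin{cases}f(\pi_j(v))&\text{if $v$ is near},\\ g_{j+1}(v)&\text{otherwise.}\end{cases}
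\]
Then $g_j-g_{j+1}=\sum_v\beta_{j,v}\psi_{j,v}$, with $\beta_{j,v}=2^{-j}(g_j(v)-g_{j+1}(v))$. The constant $g_r$ has $2^d$ coefficients, each at most $d$ in magnitude. Take $g=g_0$. It agrees with $f$ on $S$, and $|g|\le dn$.

Let $j<r$, and let $v$ be a vertex of level $j$ within $3\cdot2^j$ of $S$. The value $g_{j+1}(v)$ is an average over vertices of level $j+1$ within $2^j$ of $v$, and all of these are near. Hence both $g_j(v)$ and $g_{j+1}(v)$ are averages of values $f(s)$, with $s\in S_j$ within $7\cdot2^j$ of $v$. This has three consequences.

First, $|\beta_{j,v}|\le14d$. Second, if one of two adjacent vertices of level $j$ is near, their values under $g_j$ differ by at most $15d\,2^j$. All other differences are inherited from $g_{j+1}$. By induction, every partial derivative of $g$ is bounded by $15d$.

Third, $\beta_{j,v}\ne0$ requires two distinct points of $S_j$ within $7\cdot2^j$ of $v$. The later one, $s_i$, has $2^j\le R_i\le14\cdot2^j$. Each $s_i$ can play this role on at most four levels, and for at most $15^d$ vertices on each. So there are at most $C_d|S|$ nonzero coefficients.
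\end{proof}

Each $\psi_{j,v}$ is $1$-Lipschitz, and at most $2^d$ functions of each level are nonzero at a given point. Thus $\|W(\delta_x-\delta_{x'})\|_2\le C_d\sqrt{\log L}$ for neighbors $x,x'$, and $\|W\delta_x\|_2\le2n$. The image under $W$ of the real EMD unit ball is therefore the convex hull of at most $C_dL$ vectors of length at most $C_d\sqrt{\log L}$. Its Gaussian width is at most $C_d\log L$.

The low $M^*$ estimate~\cite{PT} states that a symmetric convex set of Gaussian width $w$ has a section of codimension at most $M$ with radius at most $Cw/\sqrt M$. So there is a matrix $G$ with $M$ rows such that $A=GW$ satisfies
\begin{equation}\label{eq:lowM}
\|Wz\|_2\le C_d\,\frac{\log L}{\sqrt M}\,\emd z\qquad\text{for all real }z\in\ker A .
\end{equation}

Let $u\ne0$ be real and $2K$-sparse. Apply Lemma~\ref{lem:ext} to its support and to an admissible $f$ with $\langle f,u\rangle=\emd u$. Take $M$ to be a large enough multiple of $K\log^2L$. For every real $z\in\ker A$, (\ref{eq:lowM}) then gives
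\[
\emd u=\langle g,u-z\rangle+\langle\beta,Wz\rangle\le15d\,\emd{u-z}+\tfrac12\emd z .
\]
Since $\emd z\le\emd u+\emd{u-z}$, we obtain
\begin{equation}\label{eq:final}
\emd u\le C_d\,\emd{u-z}.
\end{equation}
Treating real and imaginary parts separately extends (\ref{eq:final}) to complex $u$ and $z$, with twice the constant.

Given $y=Ac$, the decoder minimizes $\emd v$ over the pairs $(u,v)$ with $u$ $K$-sparse and $A(u+v)=y$, and it returns $u$. Write $c=u_0+v_0$, where $u_0$ is $K$-sparse and $\emd{v_0}=\sigma_K(c)$. Then $\emd v\le\sigma_K(c)$ and $(u-u_0)+(v-v_0)\in\ker A$. By (\ref{eq:final}), $\emd{u-u_0}\le2C_d\,\sigma_K(c)$. Hence $\emd{c-u}\le(2C_d+1)\,\sigma_K(c)$. \qed

\end{document}
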